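\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}

\title{A Short Proof of a Corrected Wishart Limit Theorem\\ for Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{A} states that the loss of a randomly initialized quantum neural network of dimension $N$ approaches a Wishart process, even after multiplication by a normalization as large as $N^{0.99}$. The formal statement is false as printed: a one-qubit measurement is a counterexample at normalization $\sqrt N$. We show that changing one coefficient repairs it. The repaired theorem holds with the error bound originally claimed, needs no assumption on the purity of the inputs, and extends to normalizations $o(N)$. We also determine exactly when the original convergence claim holds. In particular, it always holds for the unnormalized loss. The proof is short and self-contained. Integration by parts shows that the loss and the Wishart process are close to the same Gaussian vector.
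\end{abstract}

\section{Introduction}

\subsection{Motivation}

A \emph{quantum neural network} (QNN) assigns to an input state $\rho$ the loss
\begin{equation}
\ell(\rho)=\Tr\big(\rho\,U_\theta O U_\theta^\dagger\big),
\end{equation}
where $O$ is Hermitian and $U_\theta$ is a parameterized unitary. A first question about such a model is how the losses of several inputs are jointly distributed when $U_\theta$ is drawn at random. Gaussian limits are known for Haar random circuits with Pauli observables \citep{GLC,GBC}. \citet{A} proposed an answer for general architectures, in which the loss splits over the simple components of a Jordan algebra and each component is modeled by a Wishart matrix. This is Theorem~1 of that paper, stated formally as its Theorem~13.

The argument given there is a chain of three reductions. An approximate design is replaced by Haar measure, using concentration on compact groups and a smoothing inequality of \citet{BP}. The inputs are then truncated to low rank and the Haar matrix is replaced by a Gaussian one, using the entrywise coupling of \citet{J}. Finally the spectrum of $O$ is flattened, using Bernstein's inequality. We know of no other proof in the literature.

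\subsection{Contributions}

The formal theorem cannot be proved as printed, because it is false (Proposition~\ref{prop:counter}). We prove two statements in its place.
\begin{enumerate}
\item After one coefficient of the Wishart process is corrected, the theorem holds in full, including its error bound, and under weaker hypotheses (Theorem~\ref{thm:main}).
\item Without the correction, the claimed convergence holds if and only if an explicit difference of covariances vanishes. This covers the unnormalized statement, Theorem~1 of \citet{A} (Corollary~\ref{cor:orig}).
\end{enumerate}

Our proof never compares a Haar matrix with a Gaussian matrix, and it alters neither the inputs nor the spectrum of $O$. Instead, the Haar loss and the Wishart process each satisfy an exact integration by parts formula, whose weight is called a \emph{Stein kernel}. Up to a small remainder, each kernel is a variable of the same kind as the one we started with. Applying the formula again therefore shows that the kernel is nearly constant. One computation treats $\mathbb R$, $\mathbb C$ and $\mathbb H$, and we import no coupling theorem, concentration inequality or Weingarten formula.

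\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Reference & Setting & Method\\\hline
\citet{MM} & Haar; $\mathbb R,\mathbb C$; large stable ranks & Exchangeable pairs\\
\citet{GLC,GBC} & Haar; Pauli $O$ & Weingarten calculus\\
\citet{A} & Designs; $\mathbb R,\mathbb C,\mathbb H$; general $O$ & Three reductions\\
\citet{H} & Designs; $\mathbb C$; one output probability & Gauss quadrature
\end{tabular}
\caption{\textbf{Earlier work on the distribution of the loss.}\label{tab:prior}}
\end{table}

Table~\ref{tab:prior} lists related results. The closest in method is that of \citet{MM}, who use Stein's method to prove Gaussian approximation for linear functionals of a Haar conjugate of a fixed matrix. The correct variance is already visible in their normalization. Their general bound is small when a product of stable ranks is much larger than $\sqrt N$, which covers only part of the range needed here.

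Several ideas in our proof are borrowed. Stein's method was applied to eigenfunctions of a Laplacian by \citet{M}, and to Gaussian polynomials by \citet{NP}. The self-bounding argument in Lemma~\ref{lem:moments} is in the style of \citet{C}. Lemma~\ref{lem:gauss} adapts the interpolation of \citet{LNP} to singular covariances, with a moving test function suggested by the Hamilton--Jacobi method of \citet{BGL}. Lemma~\ref{lem:design} is the standard Fourier argument, which \citet{A} also uses for designs. We prove all of these in the form we need.

\section{Preliminaries}

\subsection{Quantum Neural Networks}

We work with the \emph{Jordan algebraic Wishart systems} of \citet[Appendix~B.2]{A}. The observable lies in a direct sum of \emph{sectors}. Sector $\alpha$ is the algebra of $N_\alpha\times N_\alpha$ Hermitian matrices over $\mathbb F_\alpha=\mathbb R,\mathbb C,\mathbb H$, labeled by $\beta_\alpha=1,2,4$. At a fixed $\theta$ the loss is
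\begin{equation}\label{eq:loss}
\ell(\rho)=\sum_\alpha I_\alpha\Tr\big(\rho^\alpha g^\alpha h^\alpha O^\alpha h^{\alpha\dagger}g^{\alpha\dagger}\big).
\end{equation}
Here $I_\alpha>0$, and $g^\alpha,h^\alpha$ lie in $\mathrm{SO}(N_\alpha)$, $\mathrm{SU}(N_\alpha)$ or $\mathrm{Sp}(N_\alpha)$. The factor $g^\alpha$ collects the parameterized layers. The random matrices $h^\alpha$ are independent of one another and of the $g^\alpha$. Throughout, $\Tr$ is the real part of the trace, which is cyclic over all three fields, and a scalar added to a matrix stands for that multiple of the identity.

The component $\rho^\alpha$ is determined by requiring $I_\alpha\Tr(\rho^\alpha B)$ to be the expectation of $B$ in the state $\rho$, for every $B$ in sector $\alpha$. Taking $B$ to be a square, and then the unit of each sector, gives
\begin{equation}\label{eq:state}
\rho^\alpha\succeq0,\qquad\sum_\alpha I_\alpha\Tr\rho^\alpha\le1.
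\end{equation}
We discard sectors with $O^\alpha=0$ and put $N_*=\min_\alpha N_\alpha$. Let $\bar o_\alpha$ and $\sigma_\alpha$ be the mean and standard deviation of the eigenvalues of $O^\alpha$. The \emph{degrees of freedom} $r_\alpha$ is the integer nearest to $\|O^\alpha\|_*^2/\|O^\alpha\|_\F^2\ge1$, where $\|\cdot\|_*$ and $\|\cdot\|_\F$ are the trace and Frobenius norms.

\subsection{Wishart Matrices}

A Wishart matrix over $\mathbb F$ with $r$ degrees of freedom is $W=XX^\dagger$, where $X$ is an $N\times r$ matrix over $\mathbb F$ whose real coordinates are independent centered Gaussians of variance $1/\beta$. Thus $\E W=r$. Let $W_\alpha$ be independent Wishart matrices with parameters $\mathbb F_\alpha,N_\alpha,r_\alpha$, and put $m(\rho)=\sum_\alpha I_\alpha\bar o_\alpha\Tr\rho^\alpha$. The process proposed by \citet{A} is
\begin{equation}\label{eq:hat}
\hat\ell(\rho)=\sum_\alpha I_\alpha\frac{\bar o_\alpha}{r_\alpha}\Tr(\rho^\alpha W_\alpha)
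=m(\rho)+\sum_\alpha I_\alpha\frac{\bar o_\alpha}{r_\alpha}\Tr\big(\rho^\alpha(W_\alpha-r_\alpha)\big).
\end{equation}

\section{Quantum Neural Networks Are Rescaled Wishart Processes}

Theorem~13 of \citet{A} assumes that the $h^\alpha$ are $\epsilon$-approximate $t$-designs and that each $\rho^\alpha$ has purity $\Omega(N_\alpha^{-0.999})$. It allows any normalization $\cN=O(N_*^{0.99})$ for which the high central moments of $\cN\ell$ stay bounded. It asserts that the joint laws of $\cN\ell$ and $\cN\hat\ell$ over the inputs are at L\'evy--Prokhorov distance
\begin{equation}\label{eq:printed}
O\left(\frac{\log L}{L}+\frac{\log t}{\sqrt t}+\sum_\alpha\sqrt{\frac{\cN\log N_\alpha}{N_\alpha^{1.001}}}\right)=o(1),
\qquad L=\log(\cN^{-t}\epsilon^{-1}).
\end{equation}

\begin{proposition}[Counterexample]\label{prop:counter}
Take one complex sector of even dimension $N$, with $I=1$, Haar random $h$, a pure input, and $O$ a projector of rank $N/2$. The above hypotheses hold for $\cN=\sqrt N$, but the distance between $\cN\ell$ and $\cN\hat\ell$ does not tend to zero.
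\end{proposition}
\begin{proof}
Here $\bar o=1/2$ and $r=N/2$. Let $\Gamma,\Gamma'$ be independent gamma variables of shape $N/2$ and scale $1$. A Haar random unit vector is a normalized Gaussian vector, so in distribution
\[
\sqrt N\big(\ell-\tfrac12\big)=\frac{\sqrt N(\Gamma-\Gamma')}{2(\Gamma+\Gamma')},
\qquad
\sqrt N\big(\hat\ell-\tfrac12\big)=\frac{\Gamma-N/2}{\sqrt N}.
\]
The first is a rescaled symmetric beta variable. It converges, with all moments, to a centered Gaussian of variance $1/4$. The second converges to one of variance $1/2$.
\end{proof}

In this example the unnormalized laws are at distance $\Omega(N^{-1/2})$, so the rate in Eq.~\eqref{eq:printed} also fails at $\cN=1$. The first and third reductions of \citet{A} are exact here, and the error lies in the second. Replacing a unit vector by a Gaussian one adds a fluctuation of the norm, which is as large as the fluctuation of the loss.

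The remedy is to change the coefficient of the centered term in Eq.~\eqref{eq:hat}:
\begin{equation}\label{eq:tilde}
\tilde\ell(\rho)=m(\rho)+\sum_\alpha I_\alpha\frac{\sigma_\alpha}{\sqrt{N_\alpha r_\alpha}}\Tr\big(\rho^\alpha(W_\alpha-r_\alpha)\big).
\end{equation}
When $O^\alpha\succeq0$ and $r_\alpha$ needs no rounding, the new coefficient is the old one times $\sqrt{1-r_\alpha/N_\alpha}$.

\begin{theorem}[Corrected Wishart limit, informal]\label{thm:informal}
Consider an approximately uniformly initialized QNN and a normalization $\cN=o(N_*)$ for which $\cN\ell$ has bounded variance. Then the joint laws of $\cN\ell$ and $\cN\tilde\ell$ over the inputs approach one another. If $\cN=O(N_*^{0.99})$, their distance obeys Eq.~\eqref{eq:printed}.
\end{theorem}

The formal statement is in Appendix~\ref{app:formal} and the proof is in Appendix~\ref{app:proof}. Its central identity is the following. If $H$ is a Haar conjugate of a traceless Hermitian matrix and $Z=\Tr(AH)$, then
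\[
\E[Zf(Z)]=\E[\tau f'(Z)],\qquad \tau=\frac{2}{\beta N}\big(\Tr(A^2H^2)-\Tr(AHAH)\big).
\]
A constant $\tau$ would make $Z$ Gaussian. The first trace is again a loss function, and the identity itself shows that it concentrates. The second is small because the entries of $H$ are small, which follows from the same identity.

\section{Consequences for the Uncorrected Process}

The same argument applies to $\hat\ell$ and settles when the original claim is true.

\begin{corollary}[Exact conditions for the original limit, informal]
In the setting of Theorem~\ref{thm:informal}, the laws of $\cN\ell$ and $\cN\hat\ell$ approach one another if and only if the covariances of $\cN\hat\ell$ and $\cN\tilde\ell$ do. This is always the case when $\cN=o(\sqrt{N_*})$.
\end{corollary}

Proposition~\ref{prop:counter} shows that the threshold $\sqrt{N_*}$ is sharp. Appendix~\ref{app:cons} proves the corollary and shows that the threshold $N_*$ in Theorem~\ref{thm:informal} is sharp as well.

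\section{Conclusion}

The Wishart description of the loss is valid once its variance is corrected, and it follows from integration by parts. The proof also shows what the theorem can detect. For $\cN=o(N_*)$ both the loss and the Wishart process are asymptotically Gaussian. Non-Gaussian behavior, such as the exponential law for a rank-one observable, first appears at $\cN=\Theta(N_*)$. At that scale a single Wishart matrix no longer describes every observable. We have not examined the separate gradient and Hessian theorems of \citet{A} and make no claim about them.

\subsubsection*{Reproducibility Statement}

All assumptions are listed in Appendix~\ref{app:formal}. Appendix~\ref{app:proof} and the two general lemmas of Appendix~\ref{app:conv} contain the complete proof of the main theorem.

\appendix

\section{Formal Statement of the Main Result}\label{app:formal}

\subsection{Designs and Distances}

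As in \citet[Appendix~A.3]{A}, $h$ is an \emph{$\epsilon$-approximate $t$-design} if the expectations of its degree-$(t,t)$ monomials differ from their Haar values by at most $\epsilon$ in total absolute value. We index these monomials as the entries of $(h\otimes\bar h)^{\otimes t}$, with $\mathrm{Sp}(N)$ represented by $2N\times2N$ complex matrices.

The \emph{L\'evy--Prokhorov distance} $\pi(V,Z)$ between the laws of two random vectors is the infimum of those $\delta>0$ for which $\Prob(V\in S)\le\Prob(\dist(Z,S)\le\delta)+\delta$ for all Borel sets $S$. We use Euclidean distance, which in fixed dimension changes $\pi$ only by a constant factor from the $\infty$-norm version. The metric $\pi$ is bounded by the total variation distance. If $\Prob(|V-Z|>\delta)\le\delta$, then $\pi(V,Z)\le\delta$. Chebyshev's inequality therefore gives
\begin{equation}\label{eq:cheb}
\pi(V,Z)\le\big(\E|V-Z|^2\big)^{1/3}.
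\end{equation}
We write $G_C$ for a centered Gaussian vector with covariance $C$, which may be singular.

\subsection{The Loss Function Distribution}

Fix the number $d$ of inputs $\rho_1,\dots,\rho_d$, and regard $\ell,\hat\ell,\tilde\ell,m$ as vectors in $\mathbb R^d$. We normalize $\|O^\alpha\|_\op\le1$ and take $\cN\ge1$. These conventions are implicit in \citet{A}: the proof there treats the loss as bounded, and a restriction on $\cN$ has no content unless the scale of $O$ is fixed.

\begin{assumption}[Initialization and normalization]\label{ass}
Each $h^\alpha$ is an $\epsilon$-approximate $t$-design. Along the sequence of networks, $t\to\infty$, $L=\log(\cN^{-t}\epsilon^{-1})\to\infty$, and $\cN=o(N_*)$. The variances of the $\cN\ell(\rho_i)$ stay bounded.
\end{assumption}

This is weaker than the hypotheses of Theorem~13 of \citet{A}. Equation~\eqref{eq:printed} presupposes $L\to\infty$, and a bounded even central moment bounds the variance. Implied constants below depend only on $d$ and the variance bound, and not on the number of sectors.

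Let $C$ and $\hat C$ be the covariance matrices of $\cN\tilde\ell$ and $\cN\hat\ell$. Explicitly,
\begin{equation}\label{eq:cov}
C=\sum_\alpha\frac{\sigma_\alpha^2}{N_\alpha}Q^\alpha,\qquad
\hat C=\sum_\alpha\frac{\bar o_\alpha^2}{r_\alpha}Q^\alpha,\qquad
Q^\alpha_{ij}=\frac{2}{\beta_\alpha}\cN^2I_\alpha^2\Tr(\rho_i^\alpha\rho_j^\alpha).
\end{equation}

\begin{theorem}[Corrected loss function distribution]\label{thm:main}
Under Assumption~\ref{ass},
\begin{equation}
\pi(\cN\ell,\cN\tilde\ell)=O(\pi_0),\qquad
\pi_0=\frac{\log L}{L}+\frac{\log t}{\sqrt t}+\Big(\frac{\cN}{N_*}\Big)^{2/3}.
\end{equation}
Moreover, $C$ is bounded, and $\cN(\ell-m)$ and $\cN(\hat\ell-m)$ are within distance $O(\pi_0)$ of $G_C$ and $G_{\hat C}$, respectively.
\end{theorem}

If $\cN=O(N_*^{0.99})$, then $(\cN/N_*)^{1/6}=O(N_*^{-0.001})$, so $(\cN/N_*)^{2/3}=O\big(\sqrt{\cN/N_*^{1.001}}\big)$. The theorem thus gives the bound in Eq.~\eqref{eq:printed}.

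\section{Formal Statement of the Consequences}\label{app:cons}

\begin{corollary}[Exact conditions for the original limit]\label{cor:orig}
Let $\Delta=\|\hat C-C\|_\op$. Under Assumption~\ref{ass},
\[
\pi(\cN\ell,\cN\hat\ell)=O(\pi_0+\Delta^{1/3}),\qquad \Delta=O(\cN^2/N_*),
\]
and $\pi(\cN\ell,\cN\hat\ell)\to0$ if and only if $\Delta\to0$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} it suffices to compare $G_C$ with $G_{\hat C}$. Either can be turned into $G_{C+\Delta}$ by adding an independent Gaussian whose covariance has norm at most $2\Delta$. Equation~\eqref{eq:cheb} then gives the first bound. The second follows from Eq.~\eqref{eq:state}, since both coefficients in Eq.~\eqref{eq:cov} are at most $2/N_\alpha$ (see Eq.~\eqref{eq:chain}).

Conversely, suppose $\pi(G_C,G_{\hat C})\to0$. Along any subsequence on which the bounded matrices $C$ converge, $G_C$ and $G_{\hat C}$ have the same weak limit. Their characteristic functions then show that $\hat C$ has the same limit as $C$. Hence $\Delta\to0$.
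\end{proof}

For $\cN=1$ the variance hypothesis is automatic, as $|\ell|\le1$, and $\Delta\to0$. This is the unnormalized convergence stated in Theorem~1 of \citet{A}, with the constant shift of the loss absorbed into $O$ as in its formal version.

The range $\cN=o(N_*)$ cannot be enlarged to $O(N_*)$. Take one complex sector with $I=1$, Haar random $h$, a pure input, $\cN=N$, and $O=\operatorname{diag}(1,\frac14,\frac14,0,\dots,0)$, so that $r=2$. For independent standard exponential variables $E_k$, the variable $N\ell$ converges in law to $E_1+\frac14(E_2+E_3)$. Both $N\hat\ell$ and $N\tilde\ell$ converge to $\frac34(E_1+E_2)$. These limits differ, since their third cumulants are $33/16$ and $27/16$.

\section{Proof of the Main Result}\label{app:proof}

\subsection{Stein Kernels}

From now on $q\ge2$ is an even integer, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $\tau(u)=u^\top\tau u$ for a symmetric matrix $\tau$. All random variables below have finite moments.

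\begin{definition}[Kernels and regular vectors]
A random positive semidefinite matrix $\tau$ is a \emph{kernel} of a random vector $Z\in\mathbb R^d$ if
\[
\E[Zf(Z)]=\E[\tau\nabla f(Z)]
\]
for all smooth $f:\mathbb R^d\to\mathbb R$ with polynomially bounded gradient. For a fixed matrix $C\succeq0$ and $\eta\ge0$, we call $Z$ \emph{$(C,\eta)$-regular} if it has a kernel such that, for all unit vectors $u$ and all $q$,
\[
\big\|\sqrt{\tau(u)}-\sqrt{C(u)}\big\|_q\le\eta\sqrt q.
\]
\end{definition}

If $\tau$ is a kernel of $Z$, then $\E Z=0$, $\E\tau$ is the covariance of $Z$, and $\tau(u)$ is a kernel of $u\cdot Z$. Kernels add over independent summands. Since $|\sqrt{\sum x_\alpha}-\sqrt{\sum y_\alpha}|\le\sum|\sqrt{x_\alpha}-\sqrt{y_\alpha}|$, a sum of independent $(C_\alpha,\eta_\alpha)$-regular vectors is $(\sum C_\alpha,\sum\eta_\alpha)$-regular.

\begin{lemma}[Moments from kernels]\label{lem:moments}
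\textup{(a)} If a real variable $Z$ has kernel $\tau$, then $\|Z\|_q\le\sqrt q\,\|\sqrt\tau\|_q$.

\textup{(b)} If $Y\ge0$ and $Y-\E Y$ has a kernel $\tau\le b^2Y$ with $b\ge0$, then $\|\sqrt Y-\sqrt{\E Y}\|_q\le2b\sqrt q$.
\end{lemma}
\begin{proof}
(a) By H\"older's inequality, $\E Z^q=(q-1)\E[\tau Z^{q-2}]\le q\|\sqrt\tau\|_q^2\|Z\|_q^{q-2}$.

(b) Put $\mu=\sqrt{\E Y}$ and $x=\|\sqrt Y-\mu\|_q$. Pointwise, $|Y-\mu^2|$ dominates both $\mu|\sqrt Y-\mu|$ and $|\sqrt Y-\mu|^2$. With (a), this gives
\[
x\max(\mu,x)\le\|Y-\mu^2\|_q\le b\sqrt q\,(\mu+x)\le2b\sqrt q\max(\mu,x).\qedhere
\]
\end{proof}

\subsection{The Kernels of the Two Processes}

We work in one sector and drop the index $\alpha$. Let $A_1,\dots,A_d$ be Hermitian $N\times N$ matrices over $\mathbb F$. Put
\[
w=\sum_i\|A_i\|_*,\qquad Q_{ij}=\frac2\beta\Tr(A_iA_j),\qquad\langle B,B'\rangle=\Tr(B^\dagger B').
\]
Given a unit vector $u$, we write $A=\sum_iu_iA_i$. Then $\|A\|_*\le w$ and $Q(u)=\frac2\beta\Tr A^2$.

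\begin{lemma}[Wishart processes are regular]\label{lem:wishart}
If $W$ is Wishart with $r$ degrees of freedom, the vector $Z_i=\Tr(A_i(W-r))$ is $(rQ,4w)$-regular.
\end{lemma}
\begin{proof}
We have $\Tr(A_iW)=\langle X,A_iX\rangle$. The vector field $X\mapsto A_iX$ has divergence $\beta r\Tr A_i$, and the gradient of $Z_j$ is $2A_jX$. Gaussian integration by parts therefore shows that $Z$ has the kernel
\[
\tau_{ij}=\frac2\beta\langle A_iX,A_jX\rangle.
\]
Thus $\tau(u)=\frac2\beta Y$ with $Y=\Tr(A^2W)$, and $\frac2\beta\E Y=rQ(u)$. By the same formula, $Y-\E Y$ has the kernel $\frac2\beta\Tr(A^4W)\le2w^2Y$. Lemma~\ref{lem:moments}(b) finishes the proof.
\end{proof}

\begin{lemma}[Haar losses are regular]\label{lem:haar}
Let $M$ be traceless and Hermitian, with $\|M\|_\op\le2$ and $\Tr M^2=N\sigma^2$. Let $H=UMU^\dagger$, with $U$ Haar random in $\mathrm{SO}(N)$, $\mathrm{SU}(N)$ or $\mathrm{Sp}(N)$. The vector $Z_i=\Tr(A_iH)$ is $(\sigma^2Q/N,\,17w/N)$-regular.
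\end{lemma}
\begin{proof}
\emph{The kernel.} Let $J$ run over an orthonormal basis of the real space of skew-Hermitian matrices. Every traceless Hermitian $H$ satisfies
\begin{equation}\label{eq:casimir}
\sum_J[J,[J,H]]=-\beta NH.
\end{equation}
Indeed, the left side does not depend on the basis, so we may conjugate and assume that $H$ is real and diagonal. Diagonal $J$ then contribute nothing. The other basis elements can be taken to be $J=(ze_{ab}-\bar ze_{ba})/\sqrt2$, where $a<b$, the $e_{ab}$ are matrix units, and $z$ is one of the $\beta$ standard units of $\mathbb F$. Each contributes $(H_{bb}-H_{aa})(e_{aa}-e_{bb})$, and summing gives Eq.~\eqref{eq:casimir}.

Let $D_J$ denote differentiation along the flow $H\mapsto e^{sJ}He^{-sJ}$. This flow preserves the law of $H$, so $D_J$ may be integrated by parts. We have $D_JZ_i=\langle J,[A_i,H]\rangle$, and $\sum_JD_J^2Z_i=-\beta NZ_i$ by Eq.~\eqref{eq:casimir}. Hence
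\[
\beta N\,\E[Z_if(Z)]=\sum_{J,j}\E\big[D_JZ_i\,D_JZ_j\,\partial_jf(Z)\big].
\]
By Parseval's identity, $Z$ has the kernel
\begin{equation}\label{eq:kernel}
\tau_{ij}=\frac{1}{\beta N}\big\langle[A_i,H],[A_j,H]\big\rangle.
\end{equation}
This did not use the bound on $M$. Expanding the commutator,
\[
\tau(u)=\frac{2}{\beta N}(Y-R),\qquad Y=\Tr(A^2H^2),\qquad R=\Tr(AHAH).
\]

\emph{The term $Y$.} Apply Eq.~\eqref{eq:kernel} with $A^2$ and the traceless matrix $M^2-\sigma^2$ in place of $A_i$ and $M$. It shows that $\E Y=\sigma^2\Tr A^2$ and that $Y-\E Y$ has the kernel
\[
\frac{\|[A^2,H^2]\|_\F^2}{\beta N}\le\frac{4}{N}\|A\|_\op^2\|AH\|_\F^2\|H\|_\op^2\le\frac{16w^2}{N}Y.
\]
By Lemma~\ref{lem:moments}(b), $\|\sqrt Y-\sqrt{\E Y}\|_q\le8w\sqrt{q/N}$.

\emph{The term $R$.} In an eigenbasis of $A$, with eigenvalues $\lambda_a$, we have $R=\sum_{a,b}\lambda_a\lambda_b|H_{ab}|^2$. Each of the $\beta$ real coordinates of $H_{ab}$ equals $\Tr(BH)$ for a Hermitian $B$ with $\|B\|_\F\le1$. By Eq.~\eqref{eq:kernel}, it has a kernel bounded by $16/(\beta N)$. Lemma~\ref{lem:moments}(a) gives $\||H_{ab}|^2\|_{q/2}\le16q/N$. Since $\sum_a|\lambda_a|\le w$, it follows that $\|\sqrt{|R|}\|_q\le4w\sqrt{q/N}$.

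Finally, $|\sqrt{Y-R}-\sqrt Y|\le\sqrt{|R|}$, and so
\[
\Big\|\sqrt{\tau(u)}-\sqrt{\sigma^2Q(u)/N}\Big\|_q\le\sqrt{\frac2N}\cdot12w\sqrt{\frac qN}\le\frac{17w}{N}\sqrt q.\qedhere
\]
\end{proof}

\subsection{Summing Over Sectors}

We now use two general facts, proved in Appendix~\ref{app:conv}. A regular vector is close to a Gaussian (Lemma~\ref{lem:gauss}), and it is close to any vector with nearly the same first $t$ moments (Lemma~\ref{lem:design}).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In sector $\alpha$ take $A_i^\alpha=\cN I_\alpha\rho_i^\alpha$ and $M^\alpha=O^\alpha-\bar o_\alpha$. The matrix $Q$ is then $Q^\alpha$, and Eq.~\eqref{eq:state} gives $\sum_\alpha w_\alpha\le d\cN$. Put $\eta=17d\cN/N_*$.

Let $V=\cN(\ell-m)$, and let $Z$ be the same vector with the $h^\alpha$ Haar random. In that case the $g^\alpha h^\alpha$ are independent and Haar random for every value of the $g^\alpha$. By Lemma~\ref{lem:haar}, $Z$ is $(C,\eta)$-regular.

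Since $\|O^\alpha\|_\op\le1$, we have $\|O^\alpha\|_\F^2\le\|O^\alpha\|_*$, and hence
\begin{equation}\label{eq:chain}
N_\alpha\max(\sigma_\alpha^2,|\bar o_\alpha|)\le\|O^\alpha\|_*\le\frac{\|O^\alpha\|_*^2}{\|O^\alpha\|_\F^2}\le2r_\alpha.
\end{equation}
So the coefficients $\sigma_\alpha/\sqrt{N_\alpha r_\alpha}$ and $\bar o_\alpha/r_\alpha$ are at most $2/N_\alpha$ in absolute value. By Lemma~\ref{lem:wishart}, $\cN(\tilde\ell-m)$ is $(C,\eta)$-regular and $\cN(\hat\ell-m)$ is $(\hat C,\eta)$-regular. Lemma~\ref{lem:gauss} places $Z$ and $\cN(\tilde\ell-m)$ within $O(\eta^{2/3})$ of $G_C$, and $\cN(\hat\ell-m)$ within $O(\eta^{2/3})$ of $G_{\hat C}$.

It remains to compare $V$ with $Z$. Fix a unit vector $u$, condition on the $g^\alpha$, and split $u\cdot V=\sum_\alpha V_\alpha$ into its independent sector terms. Each $V_\alpha$ is bounded by $2w_\alpha$, and is a linear combination of the entries of $h^\alpha\otimes\bar h^\alpha$ with coefficients of modulus at most $2w_\alpha$. The constant $1=\sum_a|h^\alpha_{a1}|^2$ is such a combination with coefficients at most $1$. For $j\le t$, the design property applied to $V_\alpha^j\cdot1^{t-j}$ shows that $\E V_\alpha^j$ is within $\epsilon(2w_\alpha)^j$ of its Haar value. Each term in the expansion of $(\sum_\alpha V_\alpha)^k$ involves at most $k$ sectors. Replacing these one at a time and averaging over the $g^\alpha$ gives
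\begin{equation}\label{eq:match}
\big|\E(u\cdot V)^k-\E(u\cdot Z)^k\big|\le k\epsilon(2d\cN)^k\le e^{-L}(4d)^k\qquad(1\le k\le t).
\end{equation}
The cases $k=1,2$ and the variance hypothesis show that $\|u\cdot Z\|_2=O(1)$. Since $\sqrt{C(u)}\le\|u\cdot Z\|_2+\sqrt2\eta$, the matrix $C$ is bounded. Lemma~\ref{lem:design} now yields
\[
\pi(V,Z)=O\Big(\frac{\log L}{L}+\frac{\log t}{\sqrt t}+\eta\log\frac1\eta\Big)=O(\pi_0).
\]
The triangle inequality completes the proof.
\end{proof}

Appendix~\ref{app:conv} is needed only for the rate. For a $(C,\eta)$-regular vector with $C$ bounded and $\eta\le1$, the kernel identity and Lemma~\ref{lem:moments}(a) give $\E(u\cdot Z)^{k+1}=kC(u)\E(u\cdot Z)^{k-1}+O_k(\eta)$. This is the Gaussian moment recursion. Thus $\pi(\cN\ell,\cN\tilde\ell)\to0$ already follows from Eq.~\eqref{eq:match} and the method of moments, applied along subsequences on which $C$ converges.

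\section{Two Lemmas on Rates of Convergence}\label{app:conv}

\begin{lemma}[Regular vectors are nearly Gaussian]\label{lem:gauss}
If $Z\in\mathbb R^d$ is $(C,\eta)$-regular with $\eta>0$, then $\pi(Z,G_C)=O(\eta^{2/3})$, with a constant depending only on $d$.
\end{lemma}
\begin{proof}
Rotate so that $C$ is diagonal, and put $s_i=\sqrt{C_{ii}+\eta^2}$. Let $G=G_{C+\eta^2}$ be independent of $(Z,\tau)$. By Eq.~\eqref{eq:cheb} it suffices to compare $Z$ with $G$.

Let $E=C+\eta^2-\tau$. Regularity with $q=2,4$ gives $\|\tau(u)-C(u)\|_2=O(\eta\sqrt{C(u)}+\eta^2)$ for unit $u$. By polarization, $\|E_{ij}\|_2=O(\eta(s_i+s_j))$. Hence the vector
\[
\xi_j=\sum_i\frac{2E_{ij}G_i}{s_i^2+s_j^2}
\]
satisfies $\E|\xi|^2=O(\eta^2)$. Let $Y_\phi=Z\cos\phi+G\sin\phi$. For smooth $f$ with bounded derivatives,
\begin{equation}\label{eq:flow}
\frac{d}{d\phi}\E f(Y_\phi)=\sin\phi\cos\phi\sum_{i,j}\E\big[E_{ij}\,\partial_i\partial_jf(Y_\phi)\big]=\cos\phi\;\E\big[\xi\cdot\nabla f(Y_\phi)\big].
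\end{equation}
The first equality uses the kernels $\tau$ of $Z$ and $C+\eta^2$ of $G$. To check the second, integrate by parts in $G_i$ on the right and symmetrize in $i$ and $j$.

Fix a nonempty Borel set $S$ and $\delta>0$. Mollify $\dist(\cdot,S)$ to obtain a smooth $D$ with bounded derivatives, $|\nabla D|\le1$, and $|D-\dist(\cdot,S)|\le\delta$. Choose a smooth $\psi$ with $0\le\psi'\le1$ that equals $0$ on $(-\infty,1]$ and $1$ on $[3,\infty)$. Put $f_\phi=\psi(D/\delta-\phi)$. By Eq.~\eqref{eq:flow},
\[
\frac{d}{d\phi}\E f_\phi(Y_\phi)\le\E\Big[\psi'\Big(\frac{D(Y_\phi)}{\delta}-\phi\Big)\Big(\frac{|\xi|}{\delta}-1\Big)\Big]\le\frac{\E|\xi|^2}{\delta^2}.
\]
Now $f_0$ vanishes on $S$, while $f_{\pi/2}=1$ wherever $\dist(\cdot,S)>6\delta$. Integrating over $0\le\phi\le\pi/2$ gives
\[
\Prob(Z\in S)\le\Prob(\dist(G,S)\le6\delta)+O(\eta^2/\delta^2).
\]
Take $\delta=\eta^{2/3}$.
\end{proof}

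\begin{lemma}[Distance from matching moments]\label{lem:design}
Let $Z\in\mathbb R^d$ be $(C,\eta)$-regular with $\|C\|_\op\le K$. Suppose that $|\E(u\cdot V)^k-\E(u\cdot Z)^k|\le e^{-L}K^k$ for all unit $u$ and $1\le k\le t$. If $T=\min(L,\sqrt t,1/\eta)\ge2$, then $\pi(V,Z)=O(\log T/T)$, with a constant depending only on $d$ and $K$.
\end{lemma}
\begin{proof}
Let $q$ be the largest even integer not exceeding $T^2$. Then $T^2/2\le q\le t$ and $\eta\sqrt q\le1$. Lemma~\ref{lem:moments}(a) gives $\|u\cdot Z\|_q\le K'\sqrt q$ with $K'=\sqrt K+1$. The Taylor polynomial of $e^{ix}$ of degree $q-1$ has error at most $x^q/q!$, and $q!\ge(q/e)^q$. Therefore
\[
\big|\E e^{i\omega\cdot V}-\E e^{i\omega\cdot Z}\big|\le e^{K|\omega|-L}+2\Big(\frac{eK'|\omega|}{\sqrt q}\Big)^q.
\]
For a small constant $c>0$, this is $O(e^{-T/2})$ whenever $|\omega|\le cT$.

Let $G$ be an independent standard Gaussian vector, and put $\delta=\kappa\sqrt{\log T}/T$ for a large constant $\kappa$. By Fourier inversion, the densities of $V+\delta G$ and $Z+\delta G$ differ everywhere by at most
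\[
O(T^de^{-T/2})+2\int_{|\omega|>cT}e^{-\delta^2|\omega|^2/2}\,d\omega
=O\big(T^de^{-T/2}+T^{d-c^2\kappa^2/4}\big)=O(T^{-d-1}).
\]
Integrate this over the ball of radius $T$. By Chebyshev's inequality $Z+\delta G$ leaves that ball with probability $O(T^{-2})$, so the two smoothed vectors are within $O(1/T)$ in total variation. Finally, $|\delta G|\le\kappa^2\log T/T$ except with probability $O(1/T)$. Removing $\delta G$ from both vectors therefore costs $O(\log T/T)$.
\end{proof}

\end{document}
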